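\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{appendLemma}{Lemma}
\renewcommand{\theappendLemma}{\Alph{appendLemma}}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}

\title{The Quadratic Gain of Sparse Trace Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
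\maketitle

\begin{abstract}
We ask how much can be gained by adding the trace norm and the $\ell_1$-norm when the unknown matrix is both sparse and of low rank. Known lower bounds are widely read as saying that the sum is never of a better order than the better single norm. We show that this reading is false, and we determine by how much. For an $n\times n$ matrix of rank $r$ with $c$ nonzero entries, the better single norm needs about $\min\{c,rn\}$ Gaussian measurements. We prove that the sum always needs at least a constant times
\[
\min\bigl\{n,\ \max\{r,\ \sqrt c,\ c/r^2\}\bigr\}
\]
measurements, and we construct matrices that attain this bound up to a factor $n^{o(1)}$ for all growth exponents of $r$ and $c$. In particular, the sum can succeed with $n^{1+o(1)}$ measurements where each norm alone needs $n^{2-o(1)}$, and this quadratic gain is the largest possible. The same rates hold for the small-noise prediction error in multi-task regression with a well-conditioned dictionary.
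\end{abstract}

\section{Introduction}

We consider the estimation of a coefficient matrix that is sparse and of low rank at the same time. The $\ell_1$-norm promotes the first structure and the trace norm promotes the second, so it is natural to penalize by their weighted sum. Chen and Ye~\cite{CY} proposed this \emph{sparse trace norm} for estimating several regression functions from a common dictionary. In most of their experiments it outperformed both single norms, and they left a sparse oracle inequality as future work. The basic theoretical question is whether the sum can achieve a rate that neither norm achieves alone.

The existing theory points to a negative answer. Oracle inequalities for the sum were obtained in~\cite{GL,RSV}; the bound in~\cite{RSV} interpolates between those for the two norms. Oymak, Jalali, Fazel, Eldar and Hassibi~\cite{OJFEH} proved that any combination of the two norms needs on the order of
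\begin{equation}\label{eq:old}
\min\bigl\{\|\Theta\|_1^2,\ n\|\Theta\|_*^2\bigr\}\big/\|\Theta\|_F^2
\end{equation}
Gaussian measurements or more to recover an $n\times n$ matrix $\Theta$. This bound was sharpened in~\cite{MHWG} and revisited for optimally tuned weights in~\cite{KSJ}. Suppose that $\Theta$ has $c$ nonzero entries of comparable size and $r$ nonzero singular values of comparable size. Then Eq.~\eqref{eq:old} is of order $\min\{c,rn\}$, which the better single norm already achieves up to a logarithm. The resulting principle, that combining norms brings no order-wise gain, has motivated new norms~\cite{ROV} and special measurement designs~\cite{BR}.

This principle has only been established for such flat matrices, and hence in the worst case. The cost of each single norm depends on $c$ or $r$ alone, whereas Eq.~\eqref{eq:old} can be close to $1$ for any $c$ and $r$. We know of no earlier example in which the sum improves on both norms by more than logarithmic factors, and of no result that excludes one.

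In this paper, we determine the best possible performance of the sum. Let $r=n^{\rho+o(1)}$ and $c=n^{\kappa+o(1)}$, where $0\le\rho\le1$ and $\rho\le\kappa\le2$. We show that the smallest number of measurements over such matrices is $n^{e(\rho,\kappa)+o(1)}$, where
\begin{equation}\label{eq:e}
e(\rho,\kappa)=\min\bigl\{1,\ \max\{\rho,\ \kappa/2,\ \kappa-2\rho\}\bigr\}.
\end{equation}
The lower bound (Theorem~\ref{thm:lower}) holds for every matrix, with no flatness assumption. The upper bound (Theorem~\ref{thm:upper}) comes from a construction based on Kronecker powers. The exponent of the better single norm is $\min\{\kappa,1+\rho\}$, so a polynomial gain is possible exactly when $0<\rho<\kappa$. The sum can reduce the number of measurements to its square root, and no further (Corollary~\ref{cor:gain}). We then transfer these rates to the regression model of~\cite{CY} (Theorem~\ref{thm:oracle}). Our matrices are specially built and, as Eq.~\eqref{eq:old} requires, far from flat. The worst-case results above remain valid.

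\medskip
\noindent{\bf Notation} We write $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the trace, operator and Frobenius norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms, and $\|\cdot\|_0$ for the number of nonzero entries. All of them are multiplicative under the Kronecker product $\otimes$. The matrix $\sgn\Theta$ is the entrywise sign, with $\sgn0=0$. The polar factor is $\pol\Theta=UV^T$, where $\Theta=U\Sigma V^T$ is the compact SVD. Both operations commute with Kronecker products. The all-ones vector and square matrix are $\mathbf 1_k$ and $J_k$. The matrix $G\in\R^{n\times n}$ has i.i.d.\ standard normal entries, and $C$ denotes an absolute constant.

\section{Problem Formulation}

Let $f_{\alpha,\beta}=\alpha\|\cdot\|_*+\beta\|\cdot\|_1$. To a matrix $\Theta$ we attach the subspaces
\begin{gather*}
\cL(\Theta)=\{X:\Theta^TX=0\},\qquad \cR(\Theta)=\{X:X\Theta^T=0\},\qquad \cN(\Theta)=\cL(\Theta)\cap\cR(\Theta),\\
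\cZ(\Theta)=\{X: X_{ij}=0\text{ whenever }\Theta_{ij}\ne0\}.
\end{gather*}
By the standard formulas for the two norms~\cite{Watson}, the subdifferential $\partial f_{\alpha,\beta}(\Theta)$ consists of the matrices
\begin{equation}\label{eq:subdiff}
\alpha(\pol\Theta+W)+\beta(\sgn\Theta+S),\qquad W\in\cN(\Theta),\ \|W\|_2\le1,\quad S\in\cZ(\Theta),\ \|S\|_\infty\le1.
\end{equation}

Let $\Theta\in\R^{n\times n}$ be nonzero. The closed descent cone of a norm $f$ at $\Theta$ is $\{X:\langle Y,X\rangle\le0\text{ for all }Y\in\partial f(\Theta)\}$. The \emph{statistical dimension} of a closed convex cone $\cC$ is $\delta(\cC)=\E\|\Pi_\cC G\|_F^2$, where $\Pi_\cC$ is the Euclidean projection~\cite{ALMT}. Suppose that we minimize $f$ subject to $N$ i.i.d.\ Gaussian linear measurements of $\Theta$, and that the descent cone has statistical dimension $\delta$. If $N\ge4\delta+1$, then $\Theta$ is the unique solution with probability at least $1-e^{-(N-1)/8}$~\cite[Corollary~3.3]{CRPW}. If $N\le\delta/2$, this probability is at most $4e^{-\delta/64}$~\cite[Corollary~4]{MHWG}. Thus $\delta$ is the number of measurements that $f$ needs.

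Let $\delta_1$, $\delta_*$ and $\delta_{\alpha,\beta}$ be the statistical dimensions of the descent cones of $\|\cdot\|_1$, $\|\cdot\|_*$ and $f_{\alpha,\beta}$ at $\Theta$. If $\rank\Theta=r$ and $\|\Theta\|_0=c$, then
\begin{equation}\label{eq:single}
c-1\le\delta_1(\Theta)\le Cc\log(en),\qquad r(2n-r)-1\le\delta_*(\Theta)\le Crn.
\end{equation}
The lower bounds hold because the two cones contain hyperplanes of $\cZ(\Theta)^\perp$ and $\cN(\Theta)^\perp$, respectively. The upper bounds are from~\cite{CRPW}.

Let $\delta_\cap$ be the statistical dimension of the intersection of these two cones. The intersection lies in the descent cone of every $f_{\alpha,\beta}$. Moreover, $\|\Pi_\cC G\|_F$ is the distance from $G$ to the polar cone of $\cC$. Hence
\begin{equation}\label{eq:chain}
\delta_\cap(\Theta)\ \le\ \delta_{\alpha,\beta}(\Theta)\ \le\ \mathbf D_{\alpha,\beta}(\Theta):=\E\dist^2\bigl(G,\partial f_{\alpha,\beta}(\Theta)\bigr).
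\end{equation}
We will bound the first quantity from below and the last from above.

\section{Construction of the Coefficient Matrices}

To make $\mathbf D_{\alpha,\beta}$ small, we want the free part of each subgradient in Eq.~\eqref{eq:subdiff} to cancel the fixed part of the other. That is, $\alpha W$ should cancel $\beta\sgn\Theta$, and $\beta S$ should cancel $\alpha\pol\Theta$. There are two obstacles.

First, $\cN(\Theta)+\cZ(\Theta)$ has to be almost the whole space. This is an approximate form of the transversality used for sparse plus low-rank decomposition in~\cite{CSPW}, but here a single matrix supplies both subspaces. Second, the norm constraints suggest that we need $\|\sgn\Theta\|_2\,\|\pol\Theta\|_\infty<1$. This never holds, since
\[
\|\Theta\|_1\le\|\sgn\Theta\|_2\|\Theta\|_*\le\|\sgn\Theta\|_2\|\pol\Theta\|_\infty\|\Theta\|_1 .
\]

We build a seed matrix with weak versions of both properties. Transversality holds on the left and on the right separately, and the norm condition holds after a small part is removed. We then show that this suffices in high Kronecker powers.

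\subsection{The Seed Matrix}

Let $U_j(M)$ be the space of vectors in the column space of $M$ that vanish wherever the $j$-th column does. Define $V_i(M)$ in the same way for rows. Put
\[
E_L(M)=(\cL(M)+\cZ(M))^\perp,\qquad E_R(M)=(\cR(M)+\cZ(M))^\perp .
\]
A matrix belongs to $E_L(M)$ if and only if its $j$-th column belongs to $U_j(M)$ for every $j$. The analogous statement holds for $E_R(M)$ and rows.

Throughout this subsection, $q\ge2$ is a power of two, $s\ge1$ is a power of four, and
\[
r_0=qs,\qquad d=q^2s .
\]
The seed will have size about $d$ and rank about $r_0$, which can range from $\sqrt d$ to $d/2$.

\subsubsection{A Base Matrix}

\begin{lem}\label{lem:base}
There is a matrix $Z_0$, made of $r_0\times r_0$ blocks indexed by $i,j\in\{0,\dots,q\}$, such that:
\begin{enumerate}
\item[(i)] $\rank Z_0=r_0$, $\|Z_0\|_0\ge d^2/4$, and $\|\sgn Z_0\|_2\le10\sqrt d$;
\item[(ii)] the diagonal blocks are positive multiples of the identity, and the blocks $(0,j)$ with $j\ge1$ have no zero entry;
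\item[(iii)] Gram--Schmidt orthonormalization of the first $r_0$ rows gives vectors with entries of magnitude at most $2/\sqrt d$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x_0=0\in\R^2$, and let $x_1,\dots,x_q$ be the $q$-th roots of unity. Let $y_k$ be $x_k$ rotated by one radian. For $i\ne j$, the argument of $x_i-x_j$ is a rational multiple of $\pi$. Hence a unique index $k=k(i,j)\in\{1,\dots,q\}$ maximizes $\langle y_k,x_i-x_j\rangle$.

The directions with a given unique maximizer form an open arc of length $2\pi/q$. So $j\mapsto k(0,j)$ is a bijection. For fixed $i\ge1$, the directions of $x_i-x_j$ with $j\ge1$, $j\ne i$ are at least $\pi/q$ apart. Counting also $j=0$, we see that $j\mapsto k(i,j)$ takes each value at most three times. The same holds with $i$ and $j$ exchanged.

Let $H_q$ be the Sylvester--Hadamard matrix, with columns $h_1,\dots,h_q$. Divide the indices into three types: zero, odd, and positive even. According to the type of $i$, let $O_i\in\R^{s\times s}$ be the Kronecker power of
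\[
I_4,\qquad \tfrac12H_4,\qquad\text{or}\qquad \tfrac12H_4\,\mathrm{diag}(1,1,1,-1).
\]
These matrices are orthogonal. The product $O_iO_j^T$ is the identity for equal types, and it has entries $\pm1/\sqrt s$ for different types. For a large parameter $\tau$, set
\[
A_i=\Bigl(H_q\,\mathrm{diag}\bigl(\tau^{\langle y_k,x_i\rangle}\bigr)_{k=1}^q\Bigr)\otimes O_i .
\]
Let block $(i,j)$ of $Z_0$ be
\[
c_jA_iA_j^{-1}=\frac{c_j}{q}\sum_{k=1}^q\tau^{\langle y_k,x_i-x_j\rangle}\,h_kh_k^T\otimes O_iO_j^T,
\]
where $c_0=1/\tau$ and $c_j=q\sqrt s\,\tau^{\langle y_{k(0,j)},x_j\rangle}$ for $j\ge1$. The factorization shows that the rank is $r_0$. For large $\tau$ and $i\ne j$, the sign of this block is $h_{k(i,j)}h_{k(i,j)}^T\otimes\sgn(O_iO_j^T)$. This gives (ii). The blocks with $i$ odd and $j$ positive even contain $d^2/4$ nonzero entries.

Let $P$ be the $0/1$ matrix with a one in position $((i,k),(j,k))$ when $i\ne j$ and $k=k(i,j)$, and zeros elsewhere. It has at most three ones in each row and column, so $\|P\|_2\le3$. The matrix $(I\otimes H_q)P(I\otimes H_q)^T$ therefore has norm at most $3q$. Its diagonal blocks vanish, and its other blocks are $h_{k(i,j)}h_{k(i,j)}^T$. For each pair of types, the corresponding part of $\sgn Z_0-I$ is the Kronecker product of a submatrix of this matrix with a matrix of norm at most $\sqrt s$. These parts form a $3\times3$ array, so $\|\sgn Z_0\|_2\le9q\sqrt s+1\le10\sqrt d$.

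Finally, as $\tau\to\infty$, block $(0,0)$ tends to zero and block $(0,j)$ tends to $h_{k(0,j)}h_{k(0,j)}^T\otimes\sqrt s\,O_j^T$. The limiting first block row has entries in $\{0,\pm1\}$, and its rows have Gram matrix $\sum_kq\,h_kh_k^T\otimes sI=dI$. This gives (iii) for large $\tau$.
\end{proof}

\subsubsection{Separating the Signs from the Polar Factor}

We now arrange rows in levels of rapidly decreasing size. The leading term of each level determines its signs. It lies in the span of the earlier levels, so it has almost no effect on the polar factor. The two objects can therefore be designed separately.

\begin{lem}\label{lem:mask}
Let $p\ge2$ be an integer, and put $\mu=48^{p/2}\sqrt d$ and $b=2\cdot3^p$. There is a matrix $Z$ with at most $2\cdot12^pd$ rows and at most $2\cdot12^pd$ columns, with $\rank Z=3^pr_0$ and $\|Z\|_0\ge d^2/4$, such that:
\begin{enumerate}
\item[(i)] all the spaces $U_j(Z)$ and $V_i(Z)$ have dimension at most $b$;
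\item[(ii)] $\|\pol Z\|_\infty\le3/\mu$;
\item[(iii)] the first $12^p$ rows of $\sgn Z$ form a matrix of operator norm at most $2\mu$, and the other rows form a matrix of operator norm at most $\bigl(20(3/4)^{p/2}+d^{-1/2}\bigr)\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $H'$ be the $3\times4$ matrix formed by the nonconstant rows of $H_4$. Define the $12^p\times12^p$ matrices
\[
\Phi=\bigl((4I_4-J_4)\otimes J_3\bigr)^{\otimes p},\qquad \Psi=\bigl(\mathbf 1_4\otimes H'\otimes\mathbf 1_3^T\bigr)^{\otimes p}.
\]
The first uses the known fact that the Hadamard matrix $2I_4-J_4$ is the sign of a matrix of rank three; see~\cite{AMY}. Both matrices have no zero entry, and they have the same row space $\mathcal V$, of dimension $3^p$. We have $\|\sgn\Phi\|_2=6^p$. The entries of $\Psi$ are $\pm1$, and all its nonzero singular values equal $48^{p/2}$.

Let $z_1,\dots,z_{r_0}$ be the first $r_0$ rows of $Z_0$, and let $z_0=0$. For a small $\nu>0$, form $Z$ by stacking the \emph{levels}
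\[
\nu^{2a-1}\,z_{a-1}\otimes\Phi+\nu^{2a}\,z_a\otimes\Psi,\qquad a=1,\dots,r_0,
\]
on top of a final block $\nu^{2r_0+1}Z_0\otimes\Phi$. The final block spans the row space of $Z$. Together with $(q+2)r_0\le2d$, this gives the size, the rank and the support bound.

(i) Every vector in the row space has the form $\sum_az_a\otimes v_a$ with $v_a\in\mathcal V$. On the columns that come from the $a$-th column of block column $0$ of $Z_0$, this vector is a positive multiple of $v_a$. If it vanishes wherever a row of level $a$ does, then only $v_{a-1}$ and $v_a$ can be nonzero. This leaves dimension at most $2\cdot3^p$.

For a row of the final block that comes from block row $i$ of $Z_0$, use the rows of block row $i$ as a basis and inspect block column $i$. The same argument gives dimension at most $3^p$. For columns, restriction to the final block is injective on the column space of $Z$, because the ranks agree. The transposed argument, applied to $Z_0\otimes\Phi$, again gives at most $3^p$.

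(ii) Let $\tilde z_a$ be the component of $z_a$ orthogonal to $z_1,\dots,z_{a-1}$. Let $Z'$ have levels $\nu^{2a}\tilde z_a\otimes\Psi$ and final block zero. Each row of $Z-Z'$ is a combination of rows of $Z'$ from earlier levels, with coefficients $O(\nu)$. Hence $Z=(I+O(\nu))Z'$, and Lemma~\ref{lem:polar} of the supplemental material gives $\pol Z-\pol Z'\to0$ as $\nu\to0$. The levels of $Z'$ have orthogonal row spaces. So $\pol Z'$ has levels $48^{-p/2}(\tilde z_a/\|\tilde z_a\|)\otimes\Psi$, whose entries have magnitude at most $2/\mu$.

(iii) The sign of level $1$ is $\sgn z_1\otimes\Psi$, which has norm at most $\sqrt{2d}\,48^{p/2}\le2\mu$. By Lemma~\ref{lem:base}(ii), for small $\nu$ the sign of level $a\ge2$ is
\[
\sgn z_{a-1}\otimes\sgn\Phi+e_a^T\otimes\Psi,
\]
where $e_a$ is the $a$-th coordinate vector. Stacked over $a$, the first terms have norm at most $10\cdot6^p\sqrt d$, and the second terms have norm at most $48^{p/2}$. The sign of the final block has norm at most $10\cdot6^p\sqrt d$. Adding the three bounds completes the proof.
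\end{proof}

\subsubsection{Adding a Border}

Next we add a few dominant rows and columns. They draw the spaces $E_L$ and $E_R$ away from the block occupied by $Z$.

\begin{lem}\label{lem:seed}
For every $\gamma\in(0,1/2)$ there is a constant $C_\gamma\ge1$ with the following property. Let $d\ge C_\gamma$ and $g=640^{-1/\gamma}$. Then there are a square matrix $M$, a number $\lambda\in[\sqrt d,C_\gamma\sqrt d]$, and splittings $\sgn M=B_0+B_1$ and $\pol M=Q_0+Q_1$ such that:
\begin{enumerate}
\item[(i)] $M$ has at most $C_\gamma d$ rows, $r_0\le\rank M\le C_\gamma r_0$, $\|M\|_0\ge d^2/4$, and $\dim(E_L(M)+E_R(M))\le C_\gamma d$;
\item[(ii)] $B_0$ and $B_1$ have disjoint supports, $Q_0$ and $Q_1$ come from complementary sets of singular vector pairs of $M$, $1\le\|B_0\|_F^2\le C_\gamma d$, and $1\le\|Q_0\|_F^2\le C_\gamma$;
\item[(iii)] $\|B_0\|_2\le160\lambda$, $\|B_1\|_2\le160g\lambda$, and $\|Q_0\|_\infty,\|Q_1\|_\infty\le1/(4\lambda)$;
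\item[(iv)] the orthogonal projections of $B_1$ and $Q_1$ onto $E_L(M)$ and onto $E_R(M)$ have Frobenius norm at most $\eta:=\min\{\gamma/8,\ g/\lambda\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $p\ge2$ with $20(3/4)^{p/2}\le g$, and require $d^{-1/2}\le g$. Take $Z$, $\mu$ and $b$ from Lemma~\ref{lem:mask}, and set $\lambda=\mu/16$. By Lemma~\ref{lem:mask}(i), a generic matrix $\Gamma$ with $b$ rows is injective on every $U_j(Z)$. Likewise, for a generic matrix $\Xi$ with $b$ columns, $v\mapsto v\Xi$ is injective on every $V_i(Z)$. Note that $\mu^2$ is an integer, and let $T=I_b\otimes\mathbf 1_{\mu^2}$. For a large parameter $t$, define
\[
M=\begin{bmatrix}
Z&tZ\Xi&0&0\\
t\Gamma Z&t^2\Gamma Z\Xi&0&t^3T^T\\
0&0&0&T^T\\
0&t^3T&T&0
\end{bmatrix},
\qquad
M'=\begin{bmatrix}
Z&0&0&0\\
0&0&0&t^3T^T\\
0&0&0&0\\
0&t^3T&0&0
\end{bmatrix}.
\]
At the end we pad $M$ with zeros to make it square, which affects none of the claims.

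\emph{The polar factor.} We can obtain $M$ from $M'$ by block row and column additions with coefficients $O(1/t)$. Since $T$ has a left inverse, such multiples of the fourth block row create $tZ\Xi$ and $t^2\Gamma Z\Xi$. Such a multiple of the fourth block column creates $t\Gamma Z$. The third block row is then $t^{-3}$ times the second minus $t^{-2}\Gamma$ times the first, and the third block column is obtained similarly. Hence $\rank M=\rank Z+2b$, and $\pol M-\pol M'\to0$ as $t\to\infty$ by Lemma~\ref{lem:polar}.

Let $Q_0$ be the part of $\pol M$ that comes from the $2b$ largest singular values. The matrix $M_\infty=\lim t^{-3}M$ has entries in $\{0,1\}$ and exactly $2b$ nonzero singular values, all equal to $\mu$. So $Q_0\to M_\infty/\mu$. It follows that $Q_1=\pol M-Q_0$ tends to $\pol Z$, placed in the upper left block. For large $t$, both matrices have entries of magnitude at most $4/\mu=1/(4\lambda)$. Also $\|Q_0\|_F^2=2b$.

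\emph{The signs.} Let $B_1$ be $\sgn Z$ with its first $12^p$ rows set to zero, placed in the upper left block. Then $\|B_1\|_2\le2g\mu\le160g\lambda$. The remainder $B_0$ has at most $C_\gamma d$ nonzero entries. We bound its operator norm piece by piece. The first $12^p$ rows of $\sgn Z$ contribute at most $2\mu$. The blocks $\sgn(Z\Xi)$ and $\sgn(\Gamma Z)$ have at most $4\cdot36^pd$ entries each, so each contributes at most $2\mu$. The block $\sgn(\Gamma Z\Xi)$ contributes at most $b\le\mu$. The four blocks containing $T$ together contribute $\sqrt2\mu$. Thus $\|B_0\|_2\le10\mu=160\lambda$.

\emph{The spaces $E_L$ and $E_R$.} The column space of $M$ consists of the vectors
\[
(u;\ t\Gamma u+t^3x;\ x;\ Ty),
\]
where $u$ is in the column space of $Z$ and $x,y\in\R^b$. For a column $j$ in the first block column, membership in $U_j(M)$ forces $x=y=0$ and $u\in U_j(Z)$. For a column in the fourth block column, it forces $u=0$ and $y=0$. In both cases $\dim U_j(M)\le b$. For the remaining $2b$ columns, $\dim U_j(M)\le\rank M$. Summing over the columns bounds $\dim E_L(M)$ by a multiple of $d$ that depends only on $\gamma$.

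For $j$ in the first block column, a unit vector $(u;t\Gamma u;0;0)\in U_j(M)$ has $\|u\|=O(1/t)$, because $\Gamma$ is injective on $U_j(Z)$. So for any fixed matrix supported in the upper left block, the projection onto $E_L(M)$ tends to zero. This applies to $B_1$ and to the limit of $Q_1$, and hence also to $Q_1$. The argument for $E_R(M)$ is the transpose of this one. Taking $t$ large completes the proof.
\end{proof}

\subsection{Kronecker Powers}

Fix $\gamma$ and a seed $M$ from Lemma~\ref{lem:seed}, and let $m\to\infty$. In the next two lemmas, the constants in $O(\cdot)$ may depend on the seed but not on $m$. The definitions give two rules for a product $X=X^{(1)}\otimes\dots\otimes X^{(m)}$:
\begin{enumerate}
\item[(R1)] if some factor is in $\cZ(M)$, then $X\in\cZ(M^{\otimes m})$;
\item[(R2)] if one factor is in $\cL(M)$ and another is in $\cR(M)$, then $X\in\cN(M^{\otimes m})$.
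\end{enumerate}
The second rule is the reason why the seed only needs one-sided transversality.

\subsubsection{The Dual Certificate}

\begin{lem}\label{lem:cert}
There is a constant $C'_\gamma$, depending only on $\gamma$, such that the following holds for all large $m$. There are $W\in\cN(M^{\otimes m})$ and $S\in\cZ(M^{\otimes m})$ with $\|W\|_2\le1/2$, $\|S\|_\infty\le1/2$ and
\[
\bigl\|\lambda^m(\pol M^{\otimes m}+W)+\sgn M^{\otimes m}+S\bigr\|_F^2\le(C'_\gamma d^{1+2\gamma})^m .
\]
\end{lem}

\begin{proof}
Let $(H,K)$ be either $(B_0,B_1)$ or $(Q_0,Q_1)$. We call these the sign case and the polar case. In each case we split $(H+K)^{\otimes m}$ into an element of $\cN(M^{\otimes m})$, an element of $\cZ(M^{\otimes m})$, and a small remainder.

\medskip\noindent{\bf The splitting.} Let $K_L$ and $K_R$ be the projections of $K$ onto $E_L(M)$ and $E_R(M)$. By the definition of these spaces,
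\[
K-K_L=X_1+S_1,\qquad K-K_R=X_2+S_2,
\]
with $X_1\in\cL(M)$, $X_2\in\cR(M)$ and $S_1,S_2\in\cZ(M)$. Put $k=\lceil\gamma m\rceil$. Expand $(H+Y)^{\otimes m}$ into $2^m$ products, and let $F(Y)$ be the sum of those with at least $k$ factors $Y$. On the triangle $x,y\ge0$, $x+y\le1$, set
\[
Y_{xy}=(1-x-y)K+xK_L+yK_R .
\]
Integrating $\partial_x\partial_yF(Y_{xy})$ over the triangle, first in $y$, gives
\begin{equation}\label{eq:kergin}
F(K)=F(K_L)+\int_0^1DF(Y_{x,1-x})[K-K_L]\,dx+\iint D^2F(Y_{xy})[K-K_L,K-K_R]\,dx\,dy .
\end{equation}
This is the two-point case of the Kergin interpolation formula~\cite{Micchelli}. Define the symmetric bilinear map
\[
\mathcal I(X,X')=\iint D^2F(Y_{xy})[X,X']\,dx\,dy .
\]
The integrand is a sum of products that have $X$ in one position and $X'$ in another. By (R1) and (R2), the last term of Eq.~\eqref{eq:kergin} equals $\widetilde W+\widetilde S$, where
\[
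\widetilde W=\mathcal I(X_1,X_2)\in\cN(M^{\otimes m}),\qquad
\widetilde S=\mathcal I(S_1,K-K_R)+\mathcal I(S_2,X_1)\in\cZ(M^{\otimes m}).
\]
Let $\widetilde R=(H+K)^{\otimes m}-\widetilde W-\widetilde S$. It consists of the products with fewer than $k$ factors $K$, together with the first two terms on the right of Eq.~\eqref{eq:kergin}. We have $\|K\|_F\le C_\gamma d$ and $\|K_L\|_F,\|K_R\|_F\le1\le\|H\|_F$. Therefore
\begin{equation}\label{eq:rem}
\|\widetilde R\|_F\le O(m)\,\bigl(2\|H\|_F(C_\gamma d)^\gamma\bigr)^m .
\end{equation}

\medskip\noindent{\bf Termwise bounds.} The matrix $D^2F(Y_{xy})[X,X']$ is a sum of at most $m^22^m$ products, each with at least $k-2$ factors $Y_{xy}$. In the sign case, $\|H\|_2\le160\lambda$ and $\|Y_{xy}\|_2\le160g\lambda$. In the polar case, $\|H\|_\infty$ and $\|Y_{xy}\|_\infty$ are at most $1/(4\lambda)$. Since $320g^\gamma=1/2$, we obtain
\begin{equation}\label{eq:soft}
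\|\widetilde W\|_2=O\bigl(m^2(\lambda/2)^m\bigr)\ \text{ (sign case)},\qquad
\|\widetilde S\|_\infty=O\bigl(m^2(2\lambda)^{-m}\bigr)\ \text{ (polar case)}.
\end{equation}

\medskip\noindent{\bf Bounds by contour integration.} The two remaining estimates have no exponential slack. We claim that
\begin{equation}\label{eq:hard}
\|\widetilde S\|_\infty=O(m^{-1/2})\ \text{ (sign case)},\qquad
\|\widetilde W\|_2=O(m^{-1/2})\ \text{ (polar case)}.
\end{equation}
In the sign case, let $\|\cdot\|=\|\cdot\|_\infty$, and let $(X,X')$ be $(S_1,K-K_R)$ or $(S_2,X_1)$. In the polar case, let $\|\cdot\|=\|\cdot\|_2$ and $(X,X')=(X_1,X_2)$. We extend both norms to complex matrices. We first find radii $w_0,w_0'>0$ with $1/(w_0w_0')=O(m)$ such that
\begin{equation}\label{eq:radii}
\|H+\xi K+wX+w'X'\|\le1+1/m\qquad\text{for all complex }|\xi|\le1,\ |w|\le2w_0,\ |w'|\le2w_0' .
\end{equation}

In the sign case, $H$, $K$ and $X$ have disjoint supports. So we may take $w_0$ to be a small constant and $w_0'$ to be a small multiple of $1/m$.

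In the polar case, write matrices in $2\times2$ block form with respect to the column and row spaces of $M$ and their orthogonal complements. The matrix $H+\xi K$ lies in the leading block and has norm at most $1$. The leading block of $wX_1+w'X_2$ is zero. If the latter matrix has norm at most $\epsilon\le1/2$, then the left side of Eq.~\eqref{eq:radii} is at most
\[
\left\|\begin{bmatrix}1&\epsilon\\ \epsilon&\epsilon\end{bmatrix}\right\|_2\le1+2\epsilon^2 .
\]
So we may take $w_0=w_0'$ to be a small multiple of $m^{-1/2}$.

Now let $\theta=x+y\in(0,1]$, and let $Y=Y_{xy}+wX+w'X'$ with $|w|=w_0$ and $|w'|=w_0'$. On a circle of radius greater than one, the integral $\frac1{2\pi i}\oint\zeta^{j-k}(\zeta-1)^{-1}d\zeta$ equals $1$ for $j\ge k$ and $0$ for $j<k$. Hence
\[
F(Y)=\frac1{2\pi i}\oint_{|\zeta|=1+\theta}\frac{(H+\zeta Y)^{\otimes m}}{\zeta^k(\zeta-1)}\,d\zeta .
\]
On this circle, $|\zeta|(1-\theta)\le1$ and $|\zeta|\le2$. So Eq.~\eqref{eq:radii} and Lemma~\ref{lem:seed}(iv) give $\|H+\zeta Y\|\le1+1/m+2\eta\theta$. The mean of $|\zeta-1|^{-2}$ on the circle is $((1+\theta)^2-1)^{-1}\le1/\theta$. By the Cauchy--Schwarz inequality,
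\[
\|F(Y)\|\le\theta^{-1/2}(1+\theta)^{1-k}(1+1/m+2\eta\theta)^m\le2e\,\theta^{-1/2}e^{-\gamma m\theta/4},
\]
where we used $\log(1+\theta)\ge\theta/2$ and $\eta\le\gamma/8$.

The matrix $D^2F(Y_{xy})[X,X']$ is the coefficient of $ww'$ in $F(Y)$. By Cauchy's estimate, its norm is at most the last bound divided by $w_0w_0'$. Integrating over the triangle gives
\[
\|\mathcal I(X,X')\|\le O(m)\int_0^1\theta^{1/2}e^{-\gamma m\theta/4}\,d\theta=O(m^{-1/2}),
\]
which proves Eq.~\eqref{eq:hard}.

\medskip\noindent{\bf Combining the two cases.} Mark the sign case by the subscript $B$ and the polar case by the subscript $Q$. Set
\[
W=-\widetilde W_Q-\lambda^{-m}\widetilde W_B,\qquad S=-\widetilde S_B-\lambda^m\widetilde S_Q .
\]
By Eqs.~\eqref{eq:soft} and~\eqref{eq:hard}, both $\|W\|_2$ and $\|S\|_\infty$ tend to zero. The matrix in the statement equals $\lambda^m\widetilde R_Q+\widetilde R_B$. Both $\|B_0\|_F$ and $\lambda\|Q_0\|_F$ are at most $C_\gamma^{3/2}\sqrt d$, so Eq.~\eqref{eq:rem} completes the proof.
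\end{proof}

\subsubsection{Splitting the Noise}

\begin{lem}\label{lem:noise}
On the space of matrices of the size of $M^{\otimes m}$, the identity map can be written as $\cW+\cS+\cP$. Here $\cW$ and $\cS$ are linear maps into $\cN(M^{\otimes m})$ and $\cZ(M^{\otimes m})$, of norm $O(m^2)$ with respect to $\|\cdot\|_F$, and $\cP$ is an orthogonal projection of rank $O(m)(C_\gamma d)^m$.
\end{lem}

\begin{proof}
Let $\pi_0$ be the orthogonal projection onto $E_L(M)+E_R(M)$, and let $\pi_1=\mathrm{id}-\pi_0$. Expand $(\pi_0+\pi_1)^{\otimes m}$, and let $\cP$ collect the terms with at most one factor $\pi_1$. Its rank is as claimed, by Lemma~\ref{lem:seed}(i).

Group the other terms by the first two positions $i<j$ that carry $\pi_1$. Each group sums to a single product. It has $\pi_1$ at $i$ and $j$, $\pi_0$ at the other positions before $j$, and the identity after $j$.

The range of $\pi_1$ lies in both $\cL(M)+\cZ(M)$ and $\cR(M)+\cZ(M)$. So $\pi_1=\varphi_1+\psi_1=\varphi_2+\psi_2$, where $\varphi_1$ is a linear map into $\cL(M)$, $\varphi_2$ is a linear map into $\cR(M)$, and $\psi_1,\psi_2$ are linear maps into $\cZ(M)$. Use the first splitting at position $i$ and the second at position $j$. Let $\cW$ collect the terms that contain both $\varphi_1$ and $\varphi_2$, and let $\cS$ collect the rest. There are $O(m^2)$ terms, each of norm $O(1)$, and (R1) and (R2) give their ranges.
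\end{proof}

We summarize the construction as follows.

\begin{lem}\label{lem:core}
Let $\omega\in[1/2,1]$. As $D\to\infty$, there are square matrices $M_D$ with $D^{1+o(1)}$ rows, rank $D^{\omega+o(1)}$ and $D^{2+o(1)}$ nonzero entries, and numbers $\Lambda=D^{1/2+o(1)}$, such that:
\begin{enumerate}
\item[(i)] some $W\in\cN(M_D)$ and $S\in\cZ(M_D)$ with $\|W\|_2,\|S\|_\infty\le1/2$ satisfy
\[
\|\Lambda(\pol M_D+W)+\sgn M_D+S\|_F^2\le D^{1+o(1)};
\]
\item[(ii)] $\mathrm{id}=\cW+\cS+\cP$, where $\cW$ and $\cS$ are linear maps into $\cN(M_D)$ and $\cZ(M_D)$ of norm at most $D^{o(1)}$, and $\cP$ is an orthogonal projection of rank at most $D^{1+o(1)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $\gamma$. Choose $q$ and $s$ so that $d^\gamma\ge\max\{C_\gamma,C'_\gamma\}$ and $|\log r_0/\log d-\omega|\le\gamma$. Take $m=\lceil\log D/\log d\rceil$, $M_D=M^{\otimes m}$ and $\Lambda=\lambda^m$. By Lemmas~\ref{lem:seed}--\ref{lem:noise}, for all large $D$ every claim holds with an error of at most $C\gamma$ in the exponent. Now let $\gamma$ tend to zero sufficiently slowly as $D\to\infty$.
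\end{proof}

\section{Theoretical Analysis}

In this section, we prove a lower bound for all matrices and show that the construction attains it. We then derive the consequences for regression.

\subsection{A Basic Property of Sign Patterns}

Eq.~\eqref{eq:old} is obtained by testing subgradients against $\Theta$ itself. We test them against a rescaled copy of $\Theta$ as well. For matrices without zero entries, the next lemma implies Forster's spectral bound on the sign rank~\cite{Forster}, whose proof also proceeds by rescaling. To allow arbitrary supports, we use matrix scaling in the style of Sinkhorn~\cite{Sinkhorn} and an entropy estimate.

\begin{lem}\label{lem:scale}
Let $\Theta\ne0$ have rank $r$ and $c$ nonzero entries. There is a matrix $\Delta$ with $\sgn\Delta=\sgn\Theta$ and $\|\Delta\|_1\ge(\sqrt c/r)\|\Delta\|_*$.
\end{lem}

\begin{proof}
Let $(a_i)$ and $(b_j)$ be the marginals of the uniform distribution on the support of $\Theta$. Among all distributions on the support with these marginals, let $(p_{ij})$ minimize $\sum p_{ij}\log(p_{ij}/\Theta_{ij}^2)$. The uniform distribution is feasible, and $x\log x$ has derivative $-\infty$ at zero. So the minimizer is positive on the whole support. The Lagrange conditions then give $p_{ij}=x_i\Theta_{ij}^2y_j$ with $x_i,y_j>0$. Thus $\Delta_{ij}=\sqrt{x_i}\,\Theta_{ij}\sqrt{y_j}$ defines a matrix of rank $r$ with $\|\Delta\|_F=1$ and $\|\Delta\|_*\le\sqrt r$.

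Let $\tau_i$ be the squared length of the projection of $e_i$ onto the column space of $\Delta$. Then $\sum_i\tau_i=r$. The $j$-th column of $\Delta$ has squared length $b_j$, so the Cauchy--Schwarz inequality gives $p_{ij}\le\tau_ib_j$. Writing $\mathrm H$ for the Shannon entropy, we get
\[
\mathrm H(p)\ \ge\ \mathrm H(b)-\sum_ia_i\log\frac{\tau_i}{r}-\log r\ \ge\ \mathrm H(b)+\mathrm H(a)-\log r\ \ge\ \log\frac cr .
\]
The second step is Gibbs' inequality. The third is subadditivity of entropy, applied to the uniform distribution on the support. By Jensen's inequality,
\[
\|\Delta\|_1=\sum p_{ij}\,p_{ij}^{-1/2}\ge e^{\mathrm H(p)/2}\ge\sqrt{c/r}.\qedhere
\]
\end{proof}

\subsection{Lower Bound}

\begin{thm}\label{thm:lower}
Every nonzero $\Theta\in\R^{n\times n}$ of rank $r$ with $c$ nonzero entries satisfies
\[
\delta_\cap(\Theta)\ \ge\ \frac1{26}\min\Bigl\{n,\ \max\bigl\{r,\ \sqrt c,\ c/r^2\bigr\}\Bigr\}.
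\]
\end{thm}

\begin{proof}
Let $\cC$ be the intersection of the two descent cones. After transposing if necessary, we may assume that $\Theta$ has $h\ge\max\{r,\sqrt c\}$ nonzero rows. The matrices $\mathrm{diag}(x)\Theta$ form a space of dimension $h$ that is orthogonal to $\cN(\Theta)$ and to $\cZ(\Theta)$; compare~\cite[Lemma~3.6]{DVW}. Those that are also orthogonal to $\pol\Theta$ and $\sgn\Theta$ lie in $\cC$. The cone also contains the ray through $-\Theta$. Hence $\delta_\cap\ge\max\{h-2,1/2\}\ge h/5$.

It remains to prove that $\delta_\cap\ge\min\{n,c/r^2\}/26$. Take $\Delta$ from Lemma~\ref{lem:scale}, and put
\[
X_0=2\Theta/\|\Theta\|_*+\Delta/\|\Delta\|_*,\qquad \varrho=\min\{\sqrt n,\ \sqrt c/r\}/n .
\]
Every $A\in\partial\|\Theta\|_*$ satisfies $\langle A,X_0\rangle\ge2-1=1$ and $\|A\|_F\le\sqrt n$. Every $B\in\partial\|\Theta\|_1$ satisfies $\langle B,X_0\rangle\ge\sqrt c/r$ and $\|B\|_F\le n$. Therefore $\cC$ contains the matrix $\varrho\,G/\|G\|_F-X_0$, whose Frobenius norm is at most $4$. It follows that
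\[
4\,\E\|\Pi_\cC G\|_F\ \ge\ \E\bigl\langle G,\ \varrho\,G/\|G\|_F-X_0\bigr\rangle=\varrho\,\E\|G\|_F\ \ge\ \varrho n\sqrt{2/\pi}.
\]
Squaring gives $\delta_\cap\ge\min\{n,c/r^2\}/(8\pi)$, and $8\pi<26$.
\end{proof}

\subsection{Matching Upper Bound}

\begin{thm}\label{thm:upper}
Let $0\le\rho\le1$ and $\rho\le\kappa\le2$, and let $e(\rho,\kappa)$ be given by Eq.~\eqref{eq:e}. There are matrices $\Theta_n\in\R^{n\times n}$ and weights $\alpha_n,\beta_n>0$ such that
\[
\rank\Theta_n=n^{\rho+o(1)},\qquad\|\Theta_n\|_0=n^{\kappa+o(1)},
\]
and each of $\delta_\cap(\Theta_n)$, $\delta_{\alpha_n,\beta_n}(\Theta_n)$ and $\mathbf D_{\alpha_n,\beta_n}(\Theta_n)$ equals $n^{e(\rho,\kappa)+o(1)}$.
\end{thm}

\begin{proof}
By Eq.~\eqref{eq:chain} and Theorem~\ref{thm:lower}, we only need the upper bound on $\mathbf D_{\alpha,\beta}$. The function $e$ is continuous, so a diagonal argument lets us assume that $0<\rho<1$ and $\rho<\kappa<2$. Choose parameters as follows.
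\[
\begin{array}{c|cccc}
 & D&\omega&u&v\\ \hline
\rho\ge\kappa/2& n^{\kappa-\rho}&1&\lceil n^{2\rho-\kappa}\rceil&1\\
\kappa/4\le\rho<\kappa/2& n^{\kappa/2}&2\rho/\kappa&1&1\\
\rho<\kappa/4& n^{2\rho}&1/2&1&\lceil n^{\kappa/2-2\rho}\rceil
\end{array}
\]
Take $M_D$ from Lemma~\ref{lem:core}. The matrix $I_u\otimes J_v\otimes M_D$ has the required rank and number of nonzero entries. It has $n^{\max\{\rho,\kappa/2\}+o(1)}<n$ rows. Pad it with zeros to obtain $\Theta\in\R^{n\times n}$. We call the $uv^2$ blocks occupied by copies of $M_D$ the \emph{cells}. In all three cases,
\begin{equation}\label{eq:cost}
uv^2D=n^{\max\{\rho,\ \kappa/2,\ \kappa-2\rho\}+o(1)} .
\end{equation}

We always take $\alpha=v\Lambda\beta$. With $W$ and $S$ from Lemma~\ref{lem:core}(i), let $Y_0$ be the matrix
\[
\alpha\,I_u\otimes\frac{J_v}{v}\otimes(\pol M_D+W)+\beta\,I_u\otimes J_v\otimes(\sgn M_D+S),
\]
padded with zeros. Then $\|Y_0\|_F^2\le\beta^2uv^2D\,n^{o(1)}$. By Eq.~\eqref{eq:subdiff}, we have $Y_0+W'+S'\in\partial f_{\alpha,\beta}(\Theta)$ whenever $W'\in\cN(\Theta)$, $S'\in\cZ(\Theta)$, and
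\begin{equation}\label{eq:good}
\|W'\|_2\le\alpha/2,\qquad\|S'\|_\infty\le\beta/2 .
\end{equation}
Suppose that $G=W'+S'+R'$ with $W'\in\cN(\Theta)$ and $S'\in\cZ(\Theta)$, and that Eq.~\eqref{eq:good} fails with probability at most $n^{-4}$. On the event of failure, use the subgradient $Y_0$ and the bound $\E\|G\|_F^4\le3n^4$. This gives
\begin{equation}\label{eq:Dbound}
\mathbf D_{\alpha,\beta}(\Theta)\le2\|Y_0\|_F^2+2\,\E\|R'\|_F^2+4 .
\end{equation}
We use two splittings of $G$. Let $L=n^{o(1)}$, $L\ge1$, bound the norms of $\cW$ and $\cS$.

\medskip\noindent{\bf First splitting.} Put the entries of $G$ outside the cells into $S'$. On each cell, apply $\cW$, $\cS$ and $\cP$, and put the results into $W'$, $S'$ and $R'$, respectively. Then $W'\in\cN(\Theta)$, $S'\in\cZ(\Theta)$, and $\E\|R'\|_F^2=uv^2\rank\cP$.

The entries of $S'$ have variance at most $L^2$. The matrix $W'$ is block diagonal, with $u$ blocks of $vD\,n^{o(1)}$ rows each. It is the image of $G$ under a linear map of norm at most $L$. By Lemma~\ref{lem:gauss} of the supplemental material, with probability at least $1-n^{-4}$,
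\[
\|S'\|_\infty\le n^{o(1)},\qquad\|W'\|_2\le\sqrt{vD}\,n^{o(1)}\le v\Lambda\,n^{o(1)} .
\]
So Eq.~\eqref{eq:good} holds for some deterministic $\beta=n^{o(1)}$, and Eq.~\eqref{eq:Dbound} gives $\mathbf D_{\alpha,\beta}\le uv^2D\,n^{o(1)}$. By Eq.~\eqref{eq:cost}, this proves the theorem when $\kappa-2\rho\le1$.

\medskip\noindent{\bf Second splitting.} Suppose that $\kappa-2\rho>1$. Then $\rho<\kappa/4$, so $u=1$ and $vD=n^{\kappa/2+o(1)}$. Let $P$ be the orthogonal projection $(J_v/v)\otimes I$, padded with zeros. Since $P\Theta=\Theta P=\Theta$, the matrix $(I-P)G(I-P)$ lies in $\cN(\Theta)$. Put it into $W'$, and apply the first splitting to $G'=G-(I-P)G(I-P)$.

The entry $G'_{ij}$ has variance $1-(1-P_{ii})(1-P_{jj})\le2/v$. Within one cell the entries of $G'$ are i.i.d., because $P$ only averages corresponding positions of different cells. Hence the entries of $S'$ have variance at most $2L^2/v$, and $\E\|R'\|_F^2\le2v\rank\cP\le n^{1+o(1)}$. The matrix $W'$ is the image of $G$ under a linear map of norm at most $1+L$. By Lemma~\ref{lem:gauss}, with probability at least $1-n^{-4}$,
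\[
\|W'\|_2\le n^{1/2+o(1)},\qquad\|S'\|_\infty\le v^{-1/2}n^{o(1)} .
\]
Choose $\alpha=n^{1/2+o(1)}$ so that the first condition in Eq.~\eqref{eq:good} holds. Then
\[
\beta=\frac{\alpha}{v\Lambda}=v^{-1/2}\,n^{1/2-\kappa/4+o(1)} .
\]
Since $\kappa<2$, the second condition holds as well. Finally, $\|Y_0\|_F^2\le\alpha^2n^{o(1)}$, so Eq.~\eqref{eq:Dbound} gives $\mathbf D_{\alpha,\beta}\le n^{1+o(1)}$.
\end{proof}

The two theorems determine how far the sum can improve on the better single norm.

\begin{cor}\label{cor:gain}
Let $\delta_{\min}=\min\{\delta_1,\delta_*\}$. For every nonzero $\Theta\in\R^{n\times n}$ of rank $r$ and all weights,
\[
\delta_{\alpha,\beta}\ \ge\ \frac1C\sqrt{\frac{\delta_{\min}}{\log(en)}}\qquad\text{and}\qquad\delta_{\alpha,\beta}\ \ge\ \frac{\delta_{\min}}{Cr^2\log(en)} .
\]
Both bounds are attained up to a factor $n^{o(1)}$. For every $\kappa\in(0,2]$ there are matrices and weights with $\delta_{\min}=n^{\kappa+o(1)}$ and $\delta_{\alpha,\beta}=n^{\kappa/2+o(1)}$. For every $\rho\in(0,1/3]$ there are matrices of rank $r=n^{\rho+o(1)}$ and weights with $\delta_{\min}/\delta_{\alpha,\beta}=r^{2+o(1)}$.
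\end{cor}

\begin{proof}
The inequalities follow from Theorem~\ref{thm:lower} and Eqs.~\eqref{eq:single} and~\eqref{eq:chain}. For the examples, apply Theorem~\ref{thm:upper} with $\rho=\kappa/2$ and with $\kappa=4\rho$, respectively. In both cases $\kappa\le1+\rho$, so Eq.~\eqref{eq:single} gives $\delta_{\min}=n^{\kappa+o(1)}$.
\end{proof}

The second inequality also extends the principle of~\cite{OJFEH}. At bounded rank, the gain is at most logarithmic for every matrix, flat or not.

\subsection{Performance Bound}

We return to the model of~\cite{CY}, with $n$ tasks, $n$ basis functions and $N$ samples. We observe $Y=\cF+\sigma\mathcal E\in\R^{N\times n}$, where $\cF$ holds the values of the regression functions and $\mathcal E$ has i.i.d.\ standard normal entries. The dictionary matrix $\cG\in\R^{N\times n}$ is assumed to have full column rank. Let $s_+$ and $s_-$ be its extreme singular values, and let $\chi=s_+/s_-$. After a rescaling of the weights, the estimator of~\cite{CY} is
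\[
\widehat\Theta=\arg\min_\Theta\ \tfrac12\|\cG\Theta-Y\|_F^2+\sigma s_+f_{\alpha,\beta}(\Theta).
\]
The link between risk and the distance to the subdifferential is due to Oymak and Hassibi~\cite{OH} for $\cG=I$. Part (i) below uses the standard monotonicity argument, as in~\cite{KLT}.

\begin{thm}\label{thm:oracle}
(i) For fixed weights and any $\cF$,
\[
\E\|\cG\widehat\Theta-\cF\|_F^2\le\inf_\Theta\Bigl\{\|\cG\Theta-\cF\|_F^2+\chi^2\sigma^2\,\mathbf D_{\alpha,\beta}(\Theta)\Bigr\}.
\]
(ii) Let $\cF=\cG\Theta$ with $\Theta\ne0$, and let the weights $\alpha,\beta\ge0$ be any measurable functions of $\sigma$ and the data. Then
\[
\liminf_{\sigma\to0}\ \sigma^{-2}\,\E\|\cG\widehat\Theta-\cF\|_F^2\ \ge\ \chi^{-2}\delta_\cap(\Theta).
\]
If $\alpha\equiv0$, then $\delta_\cap$ can be replaced by $\delta_1$. If $\beta\equiv0$, it can be replaced by $\delta_*$.
\end{thm}

\begin{proof}
Adding an independent centered Gaussian matrix cannot decrease the mean of a convex function $\phi$. Hence
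\begin{equation}\label{eq:jensen}
\E\phi(s_-G)\le\E\phi(\cG^T\mathcal E)\le\E\phi(s_+G).
\end{equation}
The optimality condition is $\cG^T(Y-\cG\widehat\Theta)\in\sigma s_+\partial f_{\alpha,\beta}(\widehat\Theta)$.

(i) For any $\Theta$ and any $A\in\partial f_{\alpha,\beta}(\Theta)$, monotonicity of the subdifferential gives
\[
2\langle\cG\widehat\Theta-\cF,\ \cG(\widehat\Theta-\Theta)\rangle\le2\sigma\langle\cG^T\mathcal E-s_+A,\ \widehat\Theta-\Theta\rangle .
\]
The left side equals $\|\cG\widehat\Theta-\cF\|_F^2+\|\cG(\widehat\Theta-\Theta)\|_F^2-\|\cG\Theta-\cF\|_F^2$. The right side is at most $\chi^2\sigma^2\|\cG^T\mathcal E/s_+-A\|_F^2+\|\cG(\widehat\Theta-\Theta)\|_F^2$. Minimize over $A$, take expectations, and use Eq.~\eqref{eq:jensen}.

(ii) Let $\cC$ be the cone that defines $\delta_\cap$, $\delta_1$ or $\delta_*$, according to the case. Fix $\mathcal E$, and consider a sequence $\sigma\to0$ along which $(\widehat\Theta-\Theta)/\sigma$ converges to some $\Delta$. Pairing the optimality condition with $\widehat\Theta$ shows that $f_{\alpha,\beta}(\widehat\Theta)$ stays bounded. Since $\widehat\Theta\to\Theta\ne0$, the weights stay bounded too. We pass to a subsequence along which they converge.

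Subdifferentials have closed graphs, so $\cG^T(\mathcal E-\cG\Delta)$ lies in the polar cone of $\cC$. For every $X\in\cC$ we therefore have
\[
\langle\cG^T\mathcal E,X\rangle\le\langle\cG\Delta,\cG X\rangle\le s_+\|\cG\Delta\|_F\|X\|_F .
\]
Consequently $\liminf_{\sigma\to0}\|\cG\widehat\Theta-\cF\|_F/\sigma\ge\|\Pi_\cC(\cG^T\mathcal E)\|_F/s_+$ for every $\mathcal E$. Fatou's lemma and Eq.~\eqref{eq:jensen} complete the proof.
\end{proof}

For example, let $\chi=n^{o(1)}$ and $\cF=\cG\Theta_n$, with $\Theta_n$ from Theorem~\ref{thm:upper} at $(\rho,\kappa)=(1,2)$. The sparse trace norm estimator has risk at most $\sigma^2n^{1+o(1)}$ at every noise level. For all sufficiently small $\sigma$, the lasso and the trace norm estimator have risk at least $\sigma^2n^{2-o(1)}$, however they are tuned.

\section{Conclusion}

We have determined, up to a factor $n^{o(1)}$, the smallest number of Gaussian measurements with which the sparse trace norm can recover a matrix, for all growth exponents of the rank and the sparsity. The two norms can cancel each other's bias. When they do, the sum needs as little as the square root of the number of measurements required by the better single norm, and its small-noise risk improves by the same factor.

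Our examples are asymptotic, and they say nothing about typical matrices. If the $o(1)$ terms are replaced by a fixed $\epsilon>0$, one seed serves for all large $n$. The nonzero entries and the nonzero singular values then vary only by a factor polynomial in $n$, although the degree is very large. It remains open whether the factor $n^{o(1)}$ can be made polylogarithmic, and whether a polynomial gain occurs for matrices that arise in applications.

\newpage
\begin{center}
\bf\Large Supplemental Material
\end{center}

\section*{A. Perturbation of the Polar Factor}

The polar factor is stable under multiplicative perturbations, however small the nonzero singular values are. Bounds of this kind are due to Li~\cite{Li}. We prove the form that we use.

\begin{appendLemma}\label{lem:polar}
Let $M_t$ be arbitrary matrices of a fixed size, and let $L_t\to I$ and $R_t\to I$. Then $\pol(L_tM_tR_t)-\pol M_t\to0$.
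\end{appendLemma}

\begin{proof}
By transposition, we may treat one side at a time. Let $M_t=U\Sigma V^T$ and $L_tM_t=\tilde U\tilde\Sigma\tilde V^T$ be compact SVDs, with common rank $r$. Put $A=\tilde U^TU$ and $B=\tilde V^TV$. The two row spaces agree, so $B$ is orthogonal. The identities $\tilde\Sigma B=\tilde U^TL_tU\Sigma$ and $\Sigma B^T=U^TL_t^{-1}\tilde U\tilde\Sigma$ give
\[
\tilde\sigma_iB_{ij}=(A_{ij}+o(1))\,\sigma_j,\qquad\sigma_jB_{ij}=(A_{ij}+o(1))\,\tilde\sigma_i .
\]
Adding them and dividing by $\tilde\sigma_i+\sigma_j$ shows that $B-A\to0$. Hence $\|\tilde U\tilde V^T-UV^T\|_F^2=2r-2\langle A,B\rangle\to0$.
\end{proof}

\section*{B. Gaussian Tail Bounds}

\begin{appendLemma}\label{lem:gauss}
Let $X$ be a $k\times k$ matrix with centered, jointly Gaussian entries, where $k\le n$ and $n\ge2$. Each of the following bounds holds with probability at least $1-n^{-6}$.
\begin{enumerate}
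\item[(i)] If every entry has variance at most $L^2$, then $\|X\|_\infty\le CL\sqrt{\log n}$.
\item[(ii)] If $X$ is the image of $G$ under a linear map of norm at most $L$ with respect to $\|\cdot\|_F$, then $\|X\|_2\le CL(\sqrt k+\sqrt{\log n})$.
\end{enumerate}
\end{appendLemma}

\begin{proof}
Part (i) follows from the Gaussian tail bound and a union bound over the entries. For (ii), take a $1/4$-net of the unit sphere of $\R^k$ with at most $9^k$ points. Then $\|X\|_2\le2\max|x^TXy|$, where the maximum is over pairs of net points. Each $x^TXy$ is a centered Gaussian variable of variance at most $L^2$. A union bound over the at most $81^k$ pairs completes the proof.
\end{proof}

\end{document}
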